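# The Degree at Which Polynomials Overtake Approximate Message Passing in Sparse Rank-One Matrix Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of $\theta\theta^{\mathsf T}$ from $Y=\theta\theta^{\mathsf T}/\sqrt n+Z$, where $\theta$ has independent entries and $Z$ is Gaussian noise. In the hard phase, approximate message passing (AMP) stops at a local minimum of a scalar potential. Polynomials of degree $o(n)$ are known to do no better, while a large enough linear degree approaches the Bayes error.

We locate the transition for sparse signals. Suppose that a fraction $\rho\to0$ of the entries are nonzero, with any bounded distribution of amplitudes, and that $\rho^2n\gg\log n$. We prove a sharp threshold at degree $d_*\rho^2n$. Below it, polynomials do not improve on AMP to leading order. Above it, their error vanishes. The constant is
$$d_*=\min_{0<t<1}\frac{B(t)}{\log(1/t)},$$
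where $B(t)$ is the rescaled height of the barrier that stops AMP when the signal-to-noise ratio is multiplied by $t$.

## 1 Introduction

Two theories are commonly used to predict when a high-dimensional estimation problem is computationally hard. In statistical physics, a problem is hard if a free-energy barrier separates message passing algorithms from the Bayes optimal solution. In the low-degree framework, it is hard if every accurate polynomial estimator has large degree. In several models the two theories provably agree on which problems are hard. Each also measures *how* hard a problem is, by a barrier height in one case and a degree in the other. In this paper we compute the second quantity from the first.

We work with the rank-one model
$$Y=\frac1{\sqrt n}\theta\theta^{\mathsf T}+Z. \tag{1}$$
The entries of $\theta$ are independent copies of a variable $\Theta$, and $\lambda:=\mathbb E[\Theta^2]$. The noise is symmetric and independent of $\theta$, with independent entries $Z_{ij}\sim\mathsf N(0,1)$ for $i<j$ and $Z_{ii}\sim\mathsf N(0,2)$. The best error per entry at degree $D$ is
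$$\mathsf{MMSE}_{\le D}:=\inf_{f\in\mathbb R[Y]_{\le D}}\mathbb E\big[(f(Y)-\theta_1\theta_2)^2\big].$$

The physics prediction is expressed through the potential
$$\Psi_t(q):=\frac{q^2}{4t}-\frac{\lambda q}{2}+I(\Theta;\sqrt q\,\Theta+G),\qquad G\sim\mathsf N(0,1).$$
Here $t=1$ corresponds to (1), and general $t$ to the same model with the signal multiplied by $\sqrt t$. The global minimizer of $\Psi_1$ determines the Bayes error [LM19]. Bayes AMP descends to a point $q_{\mathrm{AMP}}$, generically the first local minimizer, and has error $\lambda^2-q_{\mathrm{AMP}}^2$ [BM11, MV21].

For priors with nonzero mean, Montanari and Wein [MW25] proved that polynomials of constant degree cannot improve on AMP. They conjectured the same for degree $n^c$ with $c<1$. Li [Li26] reached degree $o(n^{1/60})$, and Fu, Jones, Sohn and Wein proved the following.

**Theorem 1** ([FJSW26]). *Let $\Theta$ be bounded, with law independent of $n$. If $\Psi_1''(q_{\mathrm{AMP}})>0$ and $D=o(n)$, then $\mathsf{MMSE}_{\le D}\ge\lambda^2-q_{\mathrm{AMP}}^2-o(1)$. At non-exceptional signal strengths, degree $O_\varepsilon(n)$ achieves the Bayes error up to an additive $\varepsilon$.*

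This leaves open the degree at which polynomials overtake AMP, whether they do so abruptly, and whether the potential predicts that degree. We answer these questions for sparse priors, where $\mathbb P(\Theta\neq0)=\rho$ is small. Throughout the hard phase we show the following (Theorem 3).

- Below degree $(d_*-\varepsilon)\rho^2n$, no polynomial improves on the error of AMP by more than $o(\rho^2)$. That error is $\lambda^2-O(\rho^2)$.
- At degree $(d_*+\varepsilon)\rho^2n$, an explicit polynomial has error $o(1)$.

The constant $d_*$ is determined by the barriers of $\Psi_t$ at the *weaker* signal strengths $t<1$. The result covers $\rho=n^{-a}$ for every $a\in(0,1/2)$. For small fixed $\rho$ it identifies the linear-degree threshold to leading order in $\rho$. We do not determine that threshold exactly at fixed $\rho$.

At constant degree, the polynomials that matter are indexed by trees [MW25]. At degree of order $\rho^2n$, connected graphs with many cycles compete with the trees, and $d_*$ is the point at which their total weight becomes exponentially large. The lower bound follows from this count and a dual certificate of Sohn and Wein [SW25].

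Most of the work is in the matching estimator. We build its graphs in layers, following an orbit of state evolution that descends from the top of the barrier to the AMP fixed point. A plain average over these graphs is not accurate in general, because small local errors multiply over the whole graph. We cancel these errors by averaging against a *signed* measure, under which every graph is a large expander but the mean number of vertices is zero.

Section 2 gives the background and states the results. Sections 3 and 4 prove the upper and lower bounds on the error. Three combinatorial lemmas and a corollary on testing are proved in the appendices.

## 2 Main results

### 2.1 Background: AMP and the barrier

Fix a compactly supported probability measure $\nu$ with $\nu(\{0\})=0$. We take
$$\theta_i=x_i/\sqrt\rho,\qquad x_i\sim_{iid}(1-\rho)\delta_0+\rho\nu,\qquad N:=\rho^2n. \tag{2}$$
Then $Y=X+Z$ with $X_{ij}=x_ix_j/\sqrt N$. For independent $\xi,\xi'\sim\nu$, put
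$$m_j:=\mathbb E[\xi^j],\qquad w_j:=m_j^2,\qquad \Phi(u):=\mathbb E\exp(u\xi\xi')=\sum_{j\ge0}\frac{w_ju^j}{j!}.$$
In particular $\lambda=m_2$.

State evolution for Bayes AMP is the recursion $q\mapsto t\,\mathsf{SE}(q)$, where $\mathsf{SE}(q)=\mathbb E\{\mathbb E[\Theta\mid\sqrt q\,\Theta+G]^2\}$. The potential satisfies $2\Psi_t'(q)=q/t-\mathsf{SE}(q)$. Writing $\mathcal L=\exp(\sqrt u\,\xi G-u\xi^2/2)$, we have
$$\frac{\mathsf{SE}(\rho u)}{\rho}=\mathbb E_G\frac{(\mathbb E_\xi[\xi\mathcal L])^2}{1-\rho+\rho\,\mathbb E_\xi\mathcal L}\longrightarrow\Phi'(u)\qquad(\rho\to0). \tag{3}$$
The limit follows from dominated convergence. It is locally uniform because $\mathsf{SE}$ is monotone.

The function $\Phi'$ is increasing, strictly convex and superlinear on $[0,\infty)$. Let $t_c:=\sup_{u>0}u/\Phi'(u)$. For $t<t_c$, the map $t\Phi'$ has exactly two nonnegative fixed points $u_-(t)<u_+(t)$, and
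$$t\Phi''(u_-)<1<t\Phi''(u_+).$$
We have $u_-=0$ if and only if $m_1=0$.

The *hard phase* is the case $t_c>1$, which we assume from now on. Then $q_{\mathrm{AMP}}$ is the least nonnegative fixed point of $\mathsf{SE}$, and (3) gives
$$q_{\mathrm{AMP}}=\rho\,(u_-(1)+o(1)). \tag{4}$$

Define
$$B(t):=\int_0^\infty\Big(\frac ut-\Phi'(u)\Big)_+du,\qquad d_*:=\min_{0<t<1}\frac{B(t)}{\log(1/t)}. \tag{5}$$
The ratio diverges at both ends of $(0,1)$, so the minimum exists and is positive. For fixed $t<t_c$, (3) gives
$$\Psi_t(\rho u_+)-\Psi_t(\rho u_-)=\tfrac12\rho^2\,(B(t)+o(1)).$$
Thus $B(t)$ is the rescaled barrier height.

**Lemma 2.** *For each $d>0$ there is a unique $t_d\in(0,t_c)$ with $u_+(t_d)^2-u_-(t_d)^2=2t_d\,d$, and it is continuous in $d$. The function*
$$S(d):=d\log(1/t_d)-B(t_d)$$
*is negative for $0<d<d_*$ and positive for $d>d_*$.*

*Proof.* By (5), $B$ is convex as a function of $\log(1/t)$, with derivative $(u_+^2-u_-^2)/(2t)$ for $t<t_c$. This derivative decreases continuously and strictly from $\infty$ to $0$ as $t$ increases from $0$ to $t_c$. Hence $t_d$ exists and
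$$S(d)=\max_{t>0}\{d\log(1/t)-B(t)\}.$$
If $d>d_*$, the maximum is positive. If $d<d_*$ and $t_d<1$, it is negative by the definition of $d_*$. If $t_d\ge1$, it is at most $-B(t_d)<0$. ∎

### 2.2 Background: polynomials and multigraphs

We identify a multigraph $\alpha$ on $[n]$ with its edge multiplicities $(\alpha_{ij})_{i\le j}$, and write $|\alpha|$ for its number of edges. Let $\mathrm{He}_\alpha$ be the product over $i\le j$ of the monic Hermite polynomials of degree $\alpha_{ij}$ for the law of $Z_{ij}$. Those with $|\alpha|\le D$ span $\mathbb R[Y]_{\le D}$. They satisfy
$$\mathrm{He}_\alpha(X+Z)=\sum_{\beta\le\alpha}\binom\alpha\beta X^{\alpha-\beta}\,\mathrm{He}_\beta(Z),\qquad \mathbb E[\mathrm{He}_\alpha(Z)\mathrm{He}_\beta(Z)]=\sigma(\alpha)\mathbf 1_{\alpha=\beta}, \tag{6}$$
where $\sigma(\alpha)=2^{\#\text{loops}}\prod_{i\le j}\alpha_{ij}!$.

### 2.3 Statement of main results

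**Theorem 3.** *Consider the prior (2) with $\nu$ fixed and $t_c>1$. Let $n\to\infty$ with $\rho\to0$ and $\rho^2n/\log n\to\infty$. Fix $\varepsilon>0$.*

*(a) If $D\ge(d_*+\varepsilon)\rho^2n$, then $\mathsf{MMSE}_{\le D}\to0$.*

*(b) If $D\le(d_*-\varepsilon)\rho^2n$, then $\mathsf{MMSE}_{\le D}\ge\lambda^2-q_{\mathrm{AMP}}^2-o(\rho^2)$.*

Since $\rho$ may vanish arbitrarily slowly, a diagonal argument gives a statement for priors that do not depend on $n$.

**Corollary 4.** *For each $\varepsilon\in(0,d_*)$ and every sufficiently small fixed $\rho$,*
$$\liminf_{n\to\infty}\mathsf{MMSE}_{\le(d_*-\varepsilon)\rho^2n}\ge\lambda^2-q_{\mathrm{AMP}}^2-\varepsilon\rho^2,\qquad \limsup_{n\to\infty}\mathsf{MMSE}_{\le(d_*+\varepsilon)\rho^2n}\le\varepsilon.$$

For centered priors the same constant governs testing. A polynomial *strongly separates* two distributions if its standard deviation under each is asymptotically negligible compared with the difference of its means.

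**Corollary 5.** *In the setting of Theorem 3, suppose that $m_1=0$. Some polynomial of degree at most $(d_*+\varepsilon)\rho^2n$ strongly separates (1) from pure noise. No polynomial of degree at most $(d_*-\varepsilon)\rho^2n$ does.*

**Two examples.** In the two standard cases, solving $S(d)=0$ gives the threshold in terms of a parameter $z>0$. In both,
$$\lambda^2=c\,\exp\Big(1-\frac2z\tanh\frac z2\Big),$$
with $c$ and $d_*$ as follows.

| Model | $\nu$ | Hard phase | $c$ | $d_*$ |
|---|---|---|---|---|
| Sparse PCA | uniform on $\pm\sqrt\lambda$ | $\lambda^2<1$ | $z/\sinh z$ | $z^2/(2c)$ |
| Planted submatrix | $\delta_{\sqrt\lambda}$ | $\lambda^2<1/\mathrm e$ | $y\,\mathrm e^{-y}$, where $y=z/(\mathrm e^z-1)$ | $z^2\coth(z/2)/(2c)$ |

The boundary $1/\mathrm e$ is the message passing threshold of [DM15, HWX18]. Let $\delta=\log t_c\downarrow0$. In the first model $d_*\sim6\delta$, while $B(1)$ has order $\delta^2$. In the second $d_*\sim2\mathrm e\sqrt{6\delta}$, while $B(1)$ has order $\delta^{3/2}$. So the critical degree is not proportional to the barrier at the actual signal strength.

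**Earlier work on sparse priors.** The scale $\rho^2n$ is known. For sparse PCA, [DKWB24] gives algorithms with running time $\exp(\widetilde O(\rho^2n))$, and shows that the low-degree likelihood ratio begins to diverge at this scale. For planted submatrix, [SW25] sharpens [SW22] and rules out estimation up to a small multiple of $\rho^2n$. To our knowledge, a sharp threshold in the degree was not previously known inside the hard phase of (1) for any prior.

**Barriers and degrees.** Free-energy barriers give lower bounds for Markov chains in sparse PCA [BWZ23]. The Franz–Parisi potential is related to low-degree testing in [BEH+22] and to low-degree estimation in [TWZ26]. Formula (5) is an exact relation of this kind, with an estimator that attains it. It resembles the physics heuristic, going back to [Lan67], that barriers control the high-order terms of perturbation series.

**Sources of the techniques.** The certificate in Section 4.1 is that of [SW25] for planted submatrix, written for general $\nu$. Counting connected graphs through an exploration process is classical [HS06, BBDW22]. Sums over large families of bounded-degree graphs appear in work on tensor PCA [KMW24, Li25]. The cluster bound in Appendix A.3 follows [Pen67] and [FMN16, Chapter 9].

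**Open questions.** We do not know the exact threshold at fixed $\rho$, and we do not expect (5) to hold there without correction. Our results concern degree, and do not identify the optimal exponent in the running time.

## 3 Proof of Theorem 3: Upper bound

**Proposition 6.** *Let $d>d_*$ and $\varepsilon>0$. For all sufficiently large fixed odd integers $r_1,r_2$, there are polynomials $f$ of degree at most $(d+\varepsilon)N$ such that*
$$\mathbb E\big[(f(Y)-x_1^{r_1}x_2^{r_2})^2\big]=o(\rho^2).$$

This implies Theorem 3(a). Since $\nu(\{0\})=0$, the Weierstrass theorem gives a polynomial $p$, containing only large odd powers, with $p(\xi)$ arbitrarily close to $\xi$ in $L^2(\nu)$. Then $\rho^{-1}p(x_1)p(x_2)$ is arbitrarily close to $\theta_1\theta_2$ in $L^2$, uniformly in $\rho$. We apply the proposition to each of its monomials.

To prove the proposition, we choose a large integer $L$, then a small $\eta>0$, then $r_1,r_2\ge3/\eta$. Finally we let $n\to\infty$. We use three conventions for constants.

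- $\varepsilon_L$ denotes quantities that vanish as $L\to\infty$.
- $C_L$ denotes constants that depend only on $\nu,d,L$.
- $C$ denotes constants that may depend on all the fixed parameters.

We write $\|\cdot\|$ for the $L^2$ norm under (1).

### 3.1 Polynomials attached to templates

A *template* is a multigraph $G$ with $r_1+r_2$ additional edges, called *legs*. These join distinct vertices of $G$ to two roots, with $r_1$ legs going to root $1$ and $r_2$ to root $2$. Legs count towards degrees and towards the number of edges $e(G)$. The roots do not count towards the number of vertices $v(G)$. All degrees $d_a$ will be at most $C_L$ and satisfy $m_{d_a}\ne0$.

For a uniformly random injection $\phi:V(G)\to\{3,\dots,n\}$, set
$$P_G(Y):=\frac{N^{e(G)/2}}{\prod_a\rho\,m_{d_a}}\;\mathbb E_\phi\,\mathrm{He}_{\phi(G)}(Y).$$

A *piece* $H$ of $G$ is a subgraph, possibly with legs and isolated vertices. Each vertex $a$ of $H$ is colored by its degree $d_a$ in $G$. Write $d_a^H$ for its degree in $H$, and $r_i^H$ for the number of legs of $H$ at root $i$. By (6),
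$$P_G=\mathbb E_\phi\sum_HT_{H,\phi},$$
where
$$T_{H,\phi}:=N^{e(H)/2}\,\mathrm{He}_{\phi(H)}(Z)\;x_1^{r_1-r_1^H}x_2^{r_2-r_2^H}\prod_{a\in V(H)}\bigg(\frac{x_{\phi(a)}^{\,d_a-d_a^H}}{\rho\,m_{d_a}}-\mathbf 1_{d_a^H=0}\bigg).$$
To obtain this, first choose the edges that carry noise. Then, at every vertex not touched by those edges, split $x^{d_a}/(\rho m_{d_a})$ into its mean $1$ and a centered part.

The empty piece contributes exactly $x_1^{r_1}x_2^{r_2}$, so all other pieces are errors. Two terms are orthogonal unless their images $\phi(H)$ have the same edges and the same vertices.

Call a vertex of $H$ *interior* if $d_a^H=d_a$, and let $\partial(H)$ be the number of its other vertices. Then
$$\|T_{H,\phi}\|^2\le R(H)\,\sigma(\phi(H))\,N^{e(H)}\,(C_L\rho)^{\partial(H)}\prod_{a\in V(H)}\frac1{\rho^2w_{d_a}}. \tag{7}$$
Here $R(H)=C$ if $H$ contains all the legs of some root, and $R(H)=C\rho^2$ otherwise.

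### 3.2 Templates from state evolution

Put $t=t_d$. The map $t\Phi'$ is an increasing bijection of $[u_-,u_+]$, so it has a decreasing orbit
$$u_{\ell+1}=t\Phi'(u_\ell),\qquad\ell\in\mathbb Z.$$
This orbit tends to $u_+$ as $\ell\to-\infty$ and to $u_-$ as $\ell\to+\infty$. Both convergences are exponentially fast.

Vertices will lie in layers indexed by $\ell$. A half-edge leading from layer $\ell$ to layer $\ell'\in\{\ell-1,\ell,\ell+1\}$ has *class* $c=(\ell,\ell')$. It can be joined only to a half-edge of the conjugate class $\bar c=(\ell',\ell)$. Define
$$z_{(\ell,\ell-1)}=u_{\ell-1}-u_\ell,\qquad z_{(\ell,\ell)}=u_\ell-u_{\ell+1},\qquad z_{(\ell,\ell+1)}=u_{\ell+1}.$$
A vertex of *type* $\tau=(\ell;i,j,k)$ has $i$, $j$ and $k$ half-edges of these three classes, respectively. We require $i\ge1$, so every vertex has a half-edge leading to the previous layer. We give this type the density
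$$p_\tau:=\frac{w_{i+j+k}}{i!\,j!\,k!}\,z_{(\ell,\ell-1)}^i\,z_{(\ell,\ell)}^j\,z_{(\ell,\ell+1)}^k. \tag{8}$$

Layer $\ell$ has total density $\Phi(u_{\ell-1})-\Phi(u_\ell)$. Let $s_c$ be the density of half-edges of class $c$. It equals $z_c\Phi'(u_{\ell-1})$ for $c=(\ell,\ell-1)$, and $z_c(\Phi'(u_{\ell-1})-\Phi'(u_\ell))$ for the other two classes. Using the recursion and telescoping, we get
$$s_c=\frac{z_cz_{\bar c}}t=s_{\bar c},\qquad \frac12\sum_cs_c=\frac{u_+^2-u_-^2}{2t}=d,\qquad \sum_\tau p_\tau=\Phi(u_+)-\Phi(u_-)=d-B(t). \tag{9}$$

We now make this structure finite. Let $b=L^{10}$. A *block* contains $2\lfloor bp_\tau/2\rfloor$ vertices of each type with $|\ell|\le L$ and $i+j+k\le L$. Let $n_c\le bs_c$ be their number of half-edges of class $c$.

The block also contains one *hub*. The hub has $(n_{\bar c}-n_c)_+$ half-edges of each class $c$, and four half-edges of a new class $0=\bar0$. Conjugate classes are then equally frequent in a block.

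The hub has even degree, at most $4+\sum_c(bs_c-n_c)=O(L^5)$. For this bound, note that there are $O(L^4)$ retained types, and that the omitted types have a half-edge density exponentially small in $L$. Every vertex of the block has $m_{d_a}\neq0$.

### 3.3 A signed average of templates

Take $M=\lfloor N/b\rfloor$ *permanent* blocks and $K=\lfloor M/b\rfloor$ *optional* blocks. Give each block a set of *ports*, with as many ports as half-edges in each class. We generate a random *wiring* $\Gamma$ of the ports in three steps.

1. In each of $r_1+r_2$ fixed permanent blocks, reserve one port of class $0$ for a leg.
2. Pair the other ports of the permanent blocks by a uniformly random matching $\Gamma_0$ that joins conjugate classes.
3. Group the ports of each optional block into fixed pairs of conjugate classes. Each pair selects, uniformly and without replacement, an edge of $\Gamma_0$ with the same two classes. Its two ports are *linked* to the conjugate ports of that edge, with a random orientation if $c=\bar c$.

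The *host* is the multigraph on the blocks formed by the links and the unselected edges of $\Gamma_0$.

The *state* of a block is a class-preserving bijection from its half-edges to its ports. An optional block has one further state, called *off*.

A vector of states $\omega$ determines a template $G(\Gamma,\omega)$. Its vertices are those of the blocks that are not off. Its edges are those of $\Gamma_0$, except that an edge selected by a block that is on is replaced by its two links. The bijections carry these edges and the legs from ports to half-edges. Every such template has at most $(d+\varepsilon_L)N$ edges.

Let $\mu$ be the following product of signed measures, each of total mass one.

- A permanent block has a uniformly random bijection.
- An optional block has mass $1+M/K$ on the state off, and mass $-M/K$ spread uniformly over the bijections.

The $\mu$-mean number of blocks that are on is therefore
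$$M+K\cdot(-M/K)=0. \tag{10}$$
The total variation of $\mu$ is $(1+2M/K)^K\le\exp(2M)\le\exp(\varepsilon_LN)$.

**Lemma 7.** *With probability at least $1/2$, the wiring is* good, *in the following sense.*

*(i) For every $s\ge1$, the host has at most $C_L^s$ cycles of length $s$.*

*(ii) For every $\omega$ and every vertex set $I$ of $G=G(\Gamma,\omega)$, at least $\min(|I|,v(G)-|I|)/C_L$ vertices outside $I$ are adjacent to $I$.*

Our estimator is
$$f:=\mathbb E_\Gamma\Big[\int P_{G(\Gamma,\omega)}\,\mu(d\omega)\;\Big|\;\Gamma\text{ good}\Big]. \tag{11}$$

Two further lemmas control its error. The first shows that the templates are spread over sufficiently many graphs.

**Lemma 8.** *Fix which optional blocks are on. Let $G$ be obtained from $\Gamma$, conditioned to be good, and uniformly random bijections. Then, for large $n$,*
$$\Lambda:=\frac{N^{e(G)}}{\prod_a\rho^2w_{d_a}}\;\max_\alpha\mathbb P(\phi(G)=\alpha)\le\exp\{-N(S(d)-\varepsilon_L)\}.$$

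The second expresses the cancellation produced by (10). Let $H$ be a colored multigraph with legs on the vertex set $[h]$. Consider the number of ways to choose a piece of $G(\Gamma,\omega)$ and number its vertices so as to obtain $H$. Let $A(H)$ be the signed average of this number, taken as in (11).

A *free tree* of $H$ is a component with no cycle and no leg. Isolated vertices count as free trees.

**Lemma 9.** *Suppose that $H$ has $k$ free trees, and put $\chi=e(H)-h+k\ge0$. Then*
$$|A(H)|\le C^hN^{-\chi}(Nh)^{k/2}.$$

Under a positive measure, each free tree would contribute a factor of order $N$. The signed measure reduces this to $\sqrt{Nh}$.

### 3.4 Proof of Proposition 6

Call a nonempty piece *thick* if $\partial(H)\ge\eta\,v(H)$, and *thin* otherwise. Correspondingly, write
$$f-x_1^{r_1}x_2^{r_2}=f_{\mathrm{thick}}+f_{\mathrm{thin}}.$$

**Thick pieces.** A thick colored graph $H$ on an $h$-subset of $\{3,\dots,n\}$ contributes its term $T$ with coefficient $A(H)/(n-2)_h$, where $(n)_h$ is the falling factorial. That term is orthogonal to all the others except those of its at most $C^h$ recolorings. Only $h\le CN=o(n)$ occurs. Using (7) and $\rho^2n=N$, we obtain
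$$\|f_{\mathrm{thick}}\|^2\le\sum_{1\le h\le CN}\frac{(C\rho^\eta)^h}{h!}\sum_{H\text{ on }[h]}R(H)\,A(H)^2N^{e(H)-h}.$$

Lemma 9 gives $A(H)^2N^{e(H)-h}\le C^hN^{-\chi}h^k$. Degrees are bounded, so at most $C^hh^{e}$ graphs $H$ have $e$ edges: choose the colors, degrees and legs, and then pair the half-edges. Since $e=h+\chi-k$, the graphs with given $(\chi,k)$ satisfy
$$\frac1{h!}\sum_HA(H)^2N^{e(H)-h}\le C^h(h/N)^\chi\le C^h.$$
The last step uses $h\le CN$ and $\chi\le Ch$. There are at most $Ch^2$ pairs $(\chi,k)$.

If $H$ contains all the legs of a root, then $h\ge3/\eta$. Hence
$$\|f_{\mathrm{thick}}\|^2\le C\rho^2\sum_{h\ge1}(C\rho^\eta)^h+C\sum_{h\ge3/\eta}(C\rho^\eta)^h=o(\rho^2). \tag{12}$$

**Thin pieces.** Fix which optional blocks are on. This fixes $v=v(G)$, $e=e(G)$ and the degrees. With $G$ as in Lemma 8, let
$$g=\mathbb E_{G,\phi}\sum_{H\text{ thin}}T_{H,\phi}.$$

Let $I$ be the interior of a thin piece $H$. Every outside neighbor of $I$ is counted by $\partial(H)$, and $\partial(H)<2\eta|I|$. If $\eta$ is small in terms of $L$, Lemma 7(ii) forces $v-|I|\le C_L\eta N$. So $H$ omits at most $C_L\eta N$ vertices and edges of $G$.

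Write $Q$ for any factor of the form $C\exp\{C_L\eta\log(1/\eta)N\}$. We have just shown that $G$ has at most $Q$ thin pieces. By Lemma 7(i), it has only boundedly many loops and parallel edges. Therefore (7) gives
$$\|T_{H,\phi}\|^2\le Q\,N^{e(H)}\rho^{-2v(H)}\prod_{a\in V(G)}w_{d_a}^{-1}.$$

Let $(G',\phi')$ be an independent copy of $(G,\phi)$. Orthogonality and the inequality $2|\langle T,T'\rangle|\le\|T\|^2+\|T'\|^2$ imply
$$\|g\|^2\le C\,\mathbb E_{G,\phi}\sum_{H\text{ thin}}\|T_{H,\phi}\|^2\;\mathbb P_{G',\phi'}\big(\phi(H)\subseteq\phi'(G')\big).$$

To complete $\phi(H)$ to a possible value of $\phi'(G')$, we add $i=v-v(H)$ vertices and $j=e-e(H)$ edges. The number of completions is at most
$$\binom ni\binom{(v+2)^2+j}{j}\le Q\,(n/N)^iN^j=Q\,\rho^{-2i}N^j.$$
Combining the last three displays gives $\|g\|^2\le Q\Lambda$.

Finally, sum over the sets of optional blocks that are on. Lemma 8 and the bound on the total variation of $\mu$ give
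$$\|f_{\mathrm{thin}}\|^2\le C\exp\big\{-N\big(S(d)-\varepsilon_L-C_L\eta\log(1/\eta)\big)\big\}.$$
By Lemma 2, $S(d)>0$. Take $L$ large and then $\eta$ small. The right side is then exponentially small in $N$, and so is $o(\rho^2)$ because $N\gg\log n$. Together with (12), this proves the proposition. ∎

## 4 Proof of Theorem 3: Lower bound

### 4.1 Reduction to connected graphs

Let $\mathcal A$ be the set of multigraphs with at most $D$ edges in which every edge is connected to vertex $1$ or vertex $2$. Let $V(\alpha)$ consist of $1$, $2$ and the endpoints of the edges. Following [SW25], define
$$c_\alpha:=\mathbb E[x_1x_2X^\alpha],\qquad U:=\sum_{\alpha\in\mathcal A}\frac{c_\alpha}{\sigma(\alpha)}\,\mathrm{He}_\alpha(Z)\prod_{i\in V(\alpha)}\frac{\mathbf 1_{x_i=0}}{1-\rho}.$$

For $|\gamma|\le D$, identity (6) gives
$$\mathbb E[U\,\mathrm{He}_\gamma(Y)]=\sum_{\alpha\in\mathcal A,\ \alpha\le\gamma}c_\alpha\binom\gamma\alpha\,\mathbb E\Big[X^{\gamma-\alpha}\prod_{i\in V(\alpha)}\frac{\mathbf 1_{x_i=0}}{1-\rho}\Big].$$
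A term vanishes if $\gamma-\alpha$ has an edge touching $V(\alpha)$. The only remaining $\alpha$ is the union of the components of $\gamma$ that meet $\{1,2\}$. Its term equals $\mathbb E[x_1x_2X^\gamma]=\mathbb E[x_1x_2\mathrm{He}_\gamma(Y)]$.

Thus $\mathbb E[Uf]=\mathbb E[x_1x_2f]$ for every $f\in\mathbb R[Y]_{\le D}$. Since $2\mathbb E[Uf]-\mathbb E[f^2]\le\mathbb E[U^2]$, we obtain
$$\mathsf{MMSE}_{\le D}\ge\lambda^2-\rho^{-2}\,\mathbb E[U^2],\qquad \mathbb E[U^2]=\sum_{\alpha\in\mathcal A}\frac{c_\alpha^2}{\sigma(\alpha)}(1-\rho)^{-|V(\alpha)|}. \tag{13}$$

### 4.2 From connected graphs to the barrier

Suppose that $\alpha$ has $k$ edges, degrees $d_i$, and $v\le k$ vertices besides the roots. Then
$$c_\alpha^2=\rho^{2v+4}N^{-k}\,w_{d_1+1}w_{d_2+1}\prod_{i\ne1,2}w_{d_i}.$$
There are at most $n^v/v!$ vertex sets. The number of pairings of labeled half-edges that produce $\alpha$ is $\prod_id_i!/\sigma(\alpha)$.

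Explore such a pairing from the roots, whose half-edges are initially open. At each step, reveal the partner of the oldest open half-edge. The partner either belongs to a new vertex or is another open half-edge. Record the degree of the new vertex in the first case, and the position of the partner in the second. A record arises from exactly $v!\prod_{i\neq1,2}d_i$ labeled pairings, obtained by naming each new vertex and the half-edge through which it is entered.

Let $a$ denote the number of open half-edges. Give weights to its trajectories as follows.

- The initial value $a$ has weight equal to the coefficient of $u^a$ in $\Phi'(u)^2$.
- A step $a\to a+j-2$, with $j\ge1$, has weight $w_j/(j-1)!$.
- A *closing* step $a\to a-2$ has weight $(a-1)/N$.

Let $W_k$ be the total weight of the trajectories that first reach $0$ at time $k$. The count above gives
$$\mathbb E[U^2]\le\rho^4\sum_{k\le D}(1-\rho)^{-k-2}\,W_k. \tag{14}$$

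**Lemma 10.** *There are constants $C,c>0$ such that $W_k\le C\exp(-ck)$ for all large $N$ and all $k\le(d_*-\varepsilon)N$.*

*Proof.* For $z>0$ and $a\ge1$, the step weights satisfy
$$\sum_{a'}\operatorname{weight}(a\to a')\,z^{a'}=z^a\Big(\frac{\Phi'(z)}z+\frac{a-1}{Nz^2}\Big). \tag{15}$$

Since $t_c>1$, we can fix $z$ with $\Phi'(z)<z$. Along any trajectory counted by $W_k$ we have $a\le2k$. For a small $d_0>0$ and $k\le d_0N$, the bracket in (15) is therefore bounded by a constant less than one. This proves the claim for such $k$.

Now let $d=k/N\in[d_0,d_*-\varepsilon]$ and $t=t_d$. We let $z$ depend on time, by setting
$$z_k=u_-(t)+N^{-1/4},\qquad z_{s-1}=z_s\exp\{t/(Nz_s^2)\}.$$
Apply the inequality $y\le t^{-1}\exp(ty-1)$ to the bracket in (15). At $z=z_s$, the right side of (15) is then at most
$$z_{s-1}^a\;t^{-1}\exp\{t\Phi'(z_s)/z_s-1\}.$$
Iterating backwards from time $k$ gives
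$$W_k\le\Phi'(z_0)^2\,t^{-k}\exp\Big\{-\sum_{s=1}^k\Big(1-\frac{t\Phi'(z_s)}{z_s}\Big)\Big\}.$$

Uniformly in $s$ and $d$, we have $z_{s-1}^2-z_s^2=(2t/N)(1+o(1))$. By the definition of $t_d$, it follows that $z_0=u_+(t)+o(1)$. The sum is therefore a Riemann sum, equal to
$$N\int_{u_-}^{u_+}\Big(1-\frac{t\Phi'(u)}u\Big)\frac{u\,du}t+o(N)=NB(t)+o(N).$$
This also holds when $u_-=0$, because $\Phi'(u)/u$ then extends continuously to $0$.

Hence $W_k\le\exp\{NS(d)+o(N)\}$. By Lemma 2, $S$ is negative and bounded away from zero on $[d_0,d_*-\varepsilon]$. ∎

By Lemma 10, dominated convergence applies to the sum in (14). For each fixed $k$, the weight of trajectories with a closing step vanishes as $N\to\infty$. The remaining trajectories encode pairs of rooted trees.

The total weight $T$ of one rooted tree is the least nonnegative solution of
$$T=\sum_{j\ge1}\frac{w_jT^{j-1}}{(j-1)!}=\Phi'(T),$$
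so $T=u_-(1)$. Thus $\mathbb E[U^2]\le\rho^4(u_-(1)^2+o(1))$. Equations (13) and (4) complete the proof of Theorem 3(b). ∎

## Appendix A Proof of Lemmas for Proposition 6

### A.1 Proof of Lemma 7: Good wirings

We first claim that, for any $j$ prescribed disjoint pairs of ports,
$$\mathbb P(\text{each pair is an edge of }\Gamma_0\text{ or a link})\le(C_L/N)^j. \tag{16}$$
Every class in use has at least $N/C_L$ edges in $\Gamma_0$, and $(P)_i\ge(P/\mathrm e)^i$ for all $i\le P$. So each prescribed edge of $\Gamma_0$ costs a factor $C_L/N$. Given $\Gamma_0$, so does each prescribed selection.

One prescribed link fixes one selection. If both links of an optional pair of ports are prescribed, they fix one selection and one further edge of $\Gamma_0$. This proves (16).

The expected number of cycles of length $s$ in the host is therefore at most $C_L^s$. After multiplying $C_L$ by four, Markov's inequality shows that (i) fails with probability at most $\sum_{s\ge1}4^{-s}=1/3$.

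The edges of class $0$ in $\Gamma_0$ form a configuration model on the permanent hubs, with all degrees equal to $3$ or $4$. With probability $1-o(1)$, such a graph has edge expansion at least an absolute constant [BKW14, Lemma 5.3]. We show that this implies (ii).

Fix $\omega$. Each edge of class $0$ in $\Gamma_0$ corresponds in $G$ to a path of length at most two. Every vertex other than a hub has a neighbor that is either a hub or in the previous layer. Every optional hub is adjacent to a permanent hub. We can thus assign to each vertex a permanent hub within distance $2L+2$.

Suppose that $I$ has $p$ outside neighbors. Degrees are bounded, so at most $C_Lp$ edges of class $0$ in $\Gamma_0$ cross the cut. By expansion, one side contains at most $C_Lp$ permanent hubs. Also, at most $C_Lp$ vertices are separated by the cut from their assigned hubs. That side therefore has at most $C_Lp$ vertices. ∎

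### A.2 Proof of Lemma 8: Entropy of the templates

Call hubs and vertices of optional blocks *exceptional*. Together they have $O(NL^{-5})$ half-edges. An exceptional vertex of degree $j$ satisfies $j!\le L^{O(j)}$ and $1/w_j\le L^{O(j)}$. For hubs, the latter follows from $w_j\ge\lambda^j$. For other vertices, it follows from (8) and $p_\tau\ge2/b$.

Fix $\alpha$. We count the pairs consisting of an injection $\phi$ and a matching of half-edges that produce $\alpha$. Such a pair is determined by a bijection from the half-edges of $\alpha$ to those of the blocks.

First specify which vertices of $\alpha$ are hubs, which lie in optional blocks, and the classes of the edges at hubs. There are at most $\exp(\varepsilon_LN)$ choices. They determine the layer of every non-hub neighbor of a hub. Every remaining non-hub vertex satisfies
$$\ell(a)=1+\min_{a'\sim a}\ell(a').$$

These equations have at most one solution. Indeed, given two solutions $\ell,\ell'$, choose $a$ with $\ell(a)<\ell'(a)$ and $\ell(a)$ minimal. A neighbor $a'$ with $\ell(a')=\ell(a)-1$ also has $\ell(a')<\ell'(a')$, which is a contradiction. So all classes and types are now determined.

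Let $N_\tau=2M\lfloor bp_\tau/2\rfloor\le Np_\tau$ be the number of permanent vertices of a retained type $\tau=(\ell;i,j,k)$. Let $v'\le N$ be the number of exceptional vertices. The number of pairs is at most
$$\exp(\varepsilon_LN)\,N^{v'}\prod_\tau N_\tau!\,(i!\,j!\,k!)^{N_\tau}.$$
Each injection has probability $n^{-v(G)}\exp(o(N))$, because $v(G)=o(n)$.

Next we bound the probability of each matching. Given the states, the matching determines $\Gamma_0$ and the selections made by the blocks that are on. There are $O(N/b)$ such selections, each with at least $M/2$ choices. Conditioning on a good wiring costs a factor of at most two.

Put $s_c^L=\max(n_c,n_{\bar c})/b$. Stirling's formula for the number of choices of $\Gamma_0$ shows that each matching has probability at most
$$N^{-e(G)}\exp\Big\{-\frac N2\sum_cs_c^L(\log s_c^L-1)+\varepsilon_LN\Big\}.$$

Multiply these bounds and use $\rho^2n=N$. The powers of $N$ cancel, leaving
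$$\frac1N\log\Lambda\le\sum_\tau\frac{N_\tau}N\Big(\log\frac{p_\tau\,i!\,j!\,k!}{w_{i+j+k}}-1\Big)-\frac12\sum_cs_c^L(\log s_c^L-1)+\varepsilon_L.$$

The densities $s_c$ decay exponentially in $|\ell|$, and $|\log z_c|\le|\log s_c|+O(1)$. Also $N_\tau/N\le p_\tau$ and $s_c^L\le s_c$. We may therefore use dominated convergence as $L\to\infty$. By (8) and (9), the two sums together converge to
$$\sum_cs_c\log z_c-\big(d-B(t)\big)-\frac12\sum_cs_c\log\frac{z_cz_{\bar c}}t+d=B(t)+d\log t=-S(d).\qquad∎$$

### A.3 Proof of Lemma 9: Cancellation of free trees

We may assume $h\le CN$, since otherwise $A(H)=0$. Let $H_1,\dots,H_k$ be the free trees of $H$. Let $H_0$ be the rest of $H$, which may be empty. Write $h_j=v(H_j)$, so that $e(H_0)-h_0=\chi$.

Fix a good wiring. A *placement* of $H_j$ maps its vertices injectively to block vertices of the right degree. It also assigns to its half-edges distinct half-edges of those vertices and distinct ports of their blocks. We consider only placements in which each edge is sent to an edge of $\Gamma_0$ or a link, and each leg to a port reserved for its root.

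The *support* of a placement consists of the blocks it uses and their neighbors in the host. Whether a placement is realized in $G(\Gamma,\omega)$ depends only on the states in its support.

For $j\ge1$, at most $C^{h_j}$ placements of $H_j$ have a given block in their support. Let $\mathcal N_\Gamma$ be the number of placements of $H_0$. A vertex with a leg has only boundedly many possible positions, so (16) gives
$$\mathbb E[\mathcal N_\Gamma\mid\Gamma\text{ good}]\le C^hN^{h_0-e(H_0)}=C^hN^{-\chi}. \tag{17}$$

Take placements $\pi_0,\dots,\pi_k$ and a set $J\subseteq\{0,\dots,k\}$. Let $W(J)$ be the $\mu$-measure of the event that the placements $(\pi_j)_{j\in J}$ are vertex-disjoint and all realized. With $h_J=\sum_{j\in J}h_j$, we have $|W(J)|\le C^{h_J}$.

The sum of $W(\{0,\dots,k\})$ over all placements, averaged over good wirings, is a positive integer multiple of $A(H)$. The multiple accounts for loops and parallel edges. By (17), it suffices to prove
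$$\Big|\sum_{\pi_0,\dots,\pi_k}W(\{0,\dots,k\})\Big|\le\mathcal N_\Gamma\,C^h(Nh)^{k/2}. \tag{18}$$

**One tree.** We claim that for $j\ge1$,
$$\Big|\sum_{\pi_j}W(\{j\})\Big|\le C^{h_j}. \tag{19}$$
Call a block *regular* if the ball of radius $2h_j$ around it in the host contains no cycle and no reserved port. By Lemma 7(i), at most $C^{h_j}$ blocks are irregular.

Fix which blocks are on, and explore $G$ from a vertex of a regular block that is on. Up to depth $h_j$, each half-edge of class $c$ leads to a fresh block. There it meets a uniformly random half-edge of class $\bar c$. The law of this exploration depends neither on the starting block nor on which other blocks are on.

Consequently, the expected number of realized placements with first vertex in such a block is a constant $\beta\le C^{h_j}$. Under $\mu$, a regular permanent block contributes $\beta$, and a regular optional block contributes $-\beta M/K$. By (10), these values sum to zero over all blocks. Each irregular block changes the sum by at most $C^{h_j}$. This proves (19).

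**Several trees.** Call two indices adjacent if the supports of their placements intersect. Since $\mu$ is a product measure, $W(J)$ factors over the connected components of $J$. Hence
$$W(\{0,\dots,k\})=\sum_{\mathcal P}\ \prod_{P\in\mathcal P}W(P)\prod_{\{P,P'\}\subseteq\mathcal P}\big(1-\mathbf 1_{P\text{ adjacent to }P'}\big),$$
where $\mathcal P$ ranges over partitions into connected sets.

Expand the last product as a sum over graphs on $\mathcal P$, and group the terms by the connected components of that graph. This gives
$$W(\{0,\dots,k\})=\sum_{\mathcal J}\prod_{J\in\mathcal J}\kappa(J),$$
where $\mathcal J$ ranges over all partitions and
$$\kappa(J)=\sum_{\mathcal P\text{ of }J}\ \prod_{P\in\mathcal P}W(P)\ \sum_{F}(-1)^{e(F)}.$$
Here $F$ ranges over connected spanning subgraphs of the adjacency graph on $\mathcal P$. The quantity $\kappa(J)$ depends only on $(\pi_j)_{j\in J}$, and $\kappa(\{j\})=W(\{j\})$.

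The tree-graph inequality [Pen67] bounds $|\sum_F(-1)^{e(F)}|$ by the number of spanning trees of that adjacency graph. A partition $\mathcal P$ together with such a tree can be encoded by a spanning tree of $J$ with a marked subset of edges. Therefore
$$|\kappa(J)|\le2^{|J|}C^{h_J}\cdot\#\{\text{spanning trees of the adjacency graph on }J\}. \tag{20}$$

For each $\mathcal J$, the sum over placements factors over its parts. Apply (19) to singleton parts other than $\{0\}$, and (20) to all other parts. We obtain a sum over forests on $\{0,\dots,k\}$.

Suppose that a forest has $q$ trees that avoid $0$ and have at least two vertices. Then $q\le k/2$. Root these trees at their least indices, and root the tree containing $0$ at $0$. There are at most $3^k$ choices for the singletons and the roots. The remaining sums are bounded as follows.

- Index $0$ has $\mathcal N_\Gamma$ placements.
- Each of the other $q$ roots $j$ has at most $NC^{h_j}$ placements.
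- A non-root index $j$ with parent $i$ has at most $h_iC^{h_j}$ placements adjacent to $\pi_i$. Summing over its possible parents gives at most $hC^{h_j}$.

The left side of (18) is thus at most
$$\mathcal N_\Gamma\,C^h\max_{q\le k/2}N^qh^{k-q}\le\mathcal N_\Gamma\,C^h(Nh)^{k/2},$$
where the last step uses $h\le CN$ and enlarges $C$. ∎

## Appendix B Proof of Corollary 5

For the positive statement, take (11) with $r_1=r_2=0$. Section 3.4 applies with $R(H)=1$, and gives $\mathbb E(f-1)^2=o(1)$ under (1). Under pure noise, (6) bounds the second moment of $\mathbb E_GP_G$ by $C\Lambda$, for each choice of the blocks that are on. Lemma 8 and the bound on the total variation of $\mu$ then give $\mathbb E[f(Z)^2]=o(1)$.

For the negative statement, let $D\le(d_*-\varepsilon)N$. By (6) and Cauchy–Schwarz, it suffices to show that $\sum_{|\alpha|\le D}(\mathbb EX^\alpha)^2/\sigma(\alpha)$ is bounded. The summand factors over components. The sum is therefore at most the exponential of the corresponding sum over nonempty connected graphs.

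Explore a connected graph with $k$ edges from one of its vertices, as in Section 4.2. The initial weight is now $Nw_a/a!$. Since $w_1=0$, the last step must be a closing step from $a=2$, and its weight $1/N$ cancels the initial factor $N$.

For $k\le d_0N$, applying (15) to the first $k-1$ steps gives total weight at most $C\exp(-ck)$. For $d_0N\le k\le D$, the second argument in Lemma 10 applies, and the factor $N$ is absorbed in $\exp(o(N))$. The sum over $k$ is therefore bounded. ∎
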